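\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bF}{\overline{F}}
\newcommand{\bG}{\overline{G}}
\newcommand{\lec}{\leq_{\rm c}}
\newcommand{\ltc}{<_{\rm c}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Sp}{\binom{n}{\lfloor n/2\rfloor}}

\title{Longest chains of exponential coherent systems\\ in the convex transform order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arab, Hadjikyriakou and Oliveira gave a tail criterion for two lifetimes to be non-comparable in the convex transform order. We determine how far this criterion can be improved for coherent systems with at most $n$ independent exponential components. When structures and hazard rates are arbitrary, the longest strictly ordered chain of lifetimes has exactly $\Sp$ members, and the criterion splits the systems into the least possible number of classes containing no strictly ordered pair. Chains with $2^{n-o(n)}$ members arise even from permuting the same components within one suitable structure. For structures given by monotone circuits, deciding non-comparability is PP-hard. The exact value persists for Weibull components with a common shape parameter at most one, whereas Gamma components or F-G-M dependence allow uncountable chains.

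\medskip\noindent
\textbf{Keywords:} convex transform order; coherent system; failure rate; Sperner's theorem.

\noindent
\textbf{AMS subject classification:} 60E15, 62N05, 05D05.
\end{abstract}

\section{Introduction}

Whether a device wears out is usually read from its failure rate, and the classes of distributions defined in this way are a basic tool in reliability (see Barlow and Proschan~\cite{BP} or Shaked and Shanthikumar~\cite{SS}). To say that one device wears out faster than another, regardless of their time scales, one uses the convex transform order of van Zwet~\cite{VZ}. It requires one lifetime to be, in distribution, an increasing convex function of the other. This is a demanding condition, and it is difficult to decide for lifetimes of systems, even when the components are independent and exponential.

Much of the work on this question concerns parallel systems. Kochar and Xu~\cite{KX} proved that a parallel system of identical exponential components ages faster than any heterogeneous one of the same size, and conjectured a similar comparison between two heterogeneous systems. Arab et al.~\cite{AHO18} showed that homogeneous parallel systems age faster as components are added, which gives a chain of $n$ systems with at most $n$ components. Maxima of Weibull variables were studied by Wu et al.~\cite{WWL}. The conjecture of Kochar and Xu was disproved for two components by Arab et al.~\cite{AHO19}, who then isolated the reason in \cite{AHO}: a nonlinear function that vanishes at the origin and has an asymptote through the origin is neither convex nor concave. They deduced the non-comparability of parallel systems that each have a unique smallest hazard rate. They did the same for series arrangements of two parallel blocks whose tails have the same leading coefficient (Theorem~22 and Proposition~40 in \cite{AHO}). For comparisons in other orders, see Arriaza et al.~\cite{ABM} and, for coherent systems, Buono and Pellerey~\cite{BuP}.

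These results leave open how much non-comparability remains to be found. The criterion of \cite{AHO} attaches a number to each system, and asserts that two systems with the same number cannot be strictly ordered. A stronger criterion of this kind would merge the systems into fewer classes. The members of a strictly ordered chain must lie in different classes, so long chains give lower bounds for every such criterion. We are not aware of an earlier construction of chains of superpolynomial length in $n$.

We show that, for coherent systems with at most $n$ independent exponential components, the longest chain has exactly $\Sp$ members. The upper bound combines the argument of \cite{AHO} with Sperner's theorem. The lower bound is an explicit chain of systems with identical components, in which the leading coefficient of the tail runs through every possible value. In the question of Kochar and Xu the structure is fixed and only the hazard rates vary, so we study that situation as well. The parallel structure admits no chain with more than $n$ members, but we construct a structure in which permuting a single set of components produces a chain with $2^{n-o(n)}$ members. This growth rate cannot be reached with integer hazard rates from a bounded range.

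Section~2 fixes the terminology and gives a sufficient condition for the order. The chain of maximal length is built in Section~3, and Section~4 proves the matching upper bound. Section~5 deals with a fixed structure. In Section~6 we derive a complexity lower bound for complete non-comparability criteria, and examine Weibull, Gamma and dependent components.

\section{Preliminaries}

All lifetimes in this paper are positive random variables with a smooth, positive density on $(0,+\infty)$. We write $f_X$, $F_X$ and $\bF_X=1-F_X$ for the density, distribution function and tail function of $X$. We also use, throughout,
$$
[n]=\{1,\ldots,n\},\qquad p=e^{-x},\qquad q=1-p .
$$

\begin{definition}
We write $X\lec Y$, and say that $X$ is smaller than $Y$ in the convex transform order, if $h=F_Y^{-1}\circ F_X$ is convex. The two variables are \emph{equivalent} if $h$ is linear, and we write $X\ltc Y$ if $h$ is convex and not linear. They are \emph{non-comparable} if neither $X\lec Y$ nor $Y\lec X$. A \emph{chain} is a set of lifetimes any two of which are related by $\ltc$.
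\end{definition}

The relation $\ltc$ is transitive. If $Y$ is exponential, then $h$ is a multiple of $-\log\bF_X$. Thus $X$ is comparable with $Y$ exactly when its failure rate $f_X/\bF_X$ is nondecreasing (IFR) or nonincreasing (DFR).

\begin{definition}
A \emph{structure} on $n$ components is a family $\cP$ of subsets of $[n]$, called path sets, that is closed under taking supersets, contains $[n]$ and does not contain $\emptyset$. If the components have lifetimes $X_1,\ldots,X_n$, the system has lifetime
$$
T=\max_{A\in\cP}\,\min_{i\in A}X_i .
$$
The system is \emph{exponential} if the $X_i$ are independent and exponential, with hazard rates $\lambda_i>0$.
\end{definition}

We allow irrelevant components. Deleting them leaves a coherent system, in the usual sense, with at most $n$ components. The $k$-out-of-$m$ system is the one that works when at least $k$ of its $m$ components work. The tail function of an exponential system is $R(e^{-\lambda_1x},\ldots,e^{-\lambda_nx})$, where $R$ is multilinear, nonconstant and nondecreasing on $[0,1]^n$, so its density is indeed smooth and positive.

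We need Sperner's theorem~\cite{Sp} in the following form.

\begin{theorem}[Lubell~\cite{Lu}]\label{thm:sperner}
Let $\cA$ be a family of subsets of $[n]$, none of which contains another. Then $\sum_{A\in\cA}\binom{n}{|A|}^{-1}\leq1$. In particular $|\cA|\leq\Sp$, and $|\cA|\leq\binom nw$ if all members of $\cA$ have at most $w\leq n/2$ elements.
\end{theorem}

Saunders and Moran~\cite{SM} obtained a criterion for the star order by differentiating quantiles with respect to a parameter (see also Lemma~12 in \cite{AHO}). One more differentiation gives a condition for the convex transform order, which we use along mixtures.

\begin{lemma}\label{lem:flow}
Assume that, for every $t\in(0,1)$, the function
$$
V_t(x)=\frac{\bF_X(x)-\bF_Y(x)}{tf_X(x)+(1-t)f_Y(x)}
$$
is strictly concave on $(0,+\infty)$. Then $X\ltc Y$.
\end{lemma}

\begin{proof}
Let $Q_t$ be the inverse of $tF_X+(1-t)F_Y$. By the implicit function theorem, $Q_t(u)$ is smooth in $(t,u)$ and $\partial_tQ_t(u)=V_t(Q_t(u))$. Differentiating in $u$ gives $\partial_t\log Q_t'(u)=V_t'(Q_t(u))$. Hence $h=Q_0\circ F_X$ satisfies
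$$
\log h'(Q_1(u))=\log\frac{Q_0'(u)}{Q_1'(u)}=-\int_0^1V_t'(Q_t(u))\,dt .
$$
The right-hand side is strictly increasing in $u$, so $h$ is strictly convex.
\end{proof}

\section{Coherent systems with homogeneous components}

In this section all components are independent and exponential with hazard rate~1. We look for systems to which one path set may be added with a controlled effect on the lifetime.

\begin{definition}
Let $1\leq w<m$ and let $\cA$ be a family of $w$-element subsets of $[m]$. The \emph{two-level system} determined by $\cA$ has as path sets the members of $\cA$ and all subsets of $[m]$ with more than $w$ elements.
\end{definition}

With $N=|\cA|$, the tail function of this system is
\begin{equation}\label{eq:tail}
\bG_N(x)=Np^wq^{m-w}+\sum_{k=w+1}^m\binom mkp^kq^{m-k}.
\end{equation}
This is the mixture of the tails of the $w$-out-of-$m$ and $(w+1)$-out-of-$m$ systems that gives weight $N/\binom mw$ to the former. It is therefore a tail function for every real $N\in[0,\binom mw]$. The $k$-out-of-$m$ system has density $k\binom mkp^kq^{m-k}$, and $(w+1)\binom m{w+1}=(m-w)\binom mw$. So the density corresponding to (\ref{eq:tail}) is
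\begin{equation}\label{eq:dens}
g_N(x)=p^wq^{m-w-1}(aq+bp),\qquad a=wN,\quad b=(m-w)\left(\binom mw-N\right).
\end{equation}

\begin{proposition}\label{prop:two}
Let $N$ and $N'$ be real numbers with $\binom{m-1}w\leq N<N'\leq\binom mw$. If $X$ has tail function $\bG_{N'}$ and $Y$ has tail function $\bG_N$, then $X\ltc Y$.
\end{proposition}

\begin{proof}
Fix $t\in(0,1)$, and let $a$ and $b$ be the coefficients in (\ref{eq:dens}) for the value $tN'+(1-t)N$. Since $\binom{m-1}w=\frac{m-w}m\binom mw$, we have
$$
0<b\leq\frac{w(m-w)}m\binom mw\leq a .
$$
The function in Lemma~\ref{lem:flow} is
$$
V_t(x)=(N'-N)\frac q{aq+bp}=(N'-N)\frac{e^x-1}{a(e^x-1)+b},
$$
and its second derivative is
$$
V_t''(x)=(N'-N)\frac{be^x\,(b-a-ae^x)}{\bigl(a(e^x-1)+b\bigr)^3}<0 .
$$
Lemma~\ref{lem:flow} gives the conclusion.
\end{proof}

As $m$ increases, the ranges of $N$ in Proposition~\ref{prop:two} follow one another without gaps. To join them, list the $w$-element sets $A$ of positive integers in colexicographic order, that is, by increasing value of $\sum_{i\in A}2^i$. For every $m\geq w$, the first $\binom mw$ sets in the list are those contained in $[m]$.

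\begin{theorem}\label{thm:chain}
For integers $w,N\geq1$, let $T_{w,N}$ be the lifetime of the system, with independent standard exponential components, whose minimal path sets are the first $N$ sets of size $w$ in colexicographic order. Then $T_{w,N+1}\ltc T_{w,N}$. In particular, for $w\leq n$, the lifetimes $T_{w,N}$ with $1\leq N\leq\binom nw$ form a chain and involve only the components $1,\ldots,n$.
\end{theorem}

\begin{proof}
Choose $m>w$ with $\binom{m-1}w\leq N<\binom mw$. The minimal path sets of both systems lie in $[m]$, and they include all $w$-element subsets of $[m-1]$. Every subset of $[m]$ with more than $w$ elements contains one of the latter. Both systems are therefore two-level systems on $[m]$, with tails $\bG_N$ and $\bG_{N+1}$, and Proposition~\ref{prop:two} applies.
\end{proof}

\begin{example}
For $w=1$ we recover the ordering of homogeneous parallel systems due to Arab et al.~\cite{AHO18}. For $w=2$ and $n=4$, the path sets $12$, $13$, $23$, $14$, $24$, $34$ are added in turn. The tail functions are
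$$
p^2,\quad 2p^2-p^3,\quad 3p^2-2p^3,\quad 4p^2-4p^3+p^4,\quad 5p^2-6p^3+2p^4,\quad 6p^2-8p^3+3p^4,
$$
and each system ages strictly faster than the one before it.
\end{example}

Comparability of a two-level system with a single component has an exact threshold, which will be needed in Section~6. The computation is an instance of the test of Samaniego~\cite{Sa} for the IFR property.

\begin{proposition}\label{prop:ifr}
Let $m\geq w+2$ and $|\cA|\geq1$. The lifetime of the two-level system determined by $\cA$ is comparable with an exponential variable if and only if $|\cA|\geq\frac1{w+1}\binom mw$.
\end{proposition}

\begin{proof}
Put $N=|\cA|$ and $y=p/q$, which decreases from $+\infty$ to $0$ as $x$ increases. By (\ref{eq:tail}) and (\ref{eq:dens}), the failure rate is $(a+by)/P(y)$, where $P(y)=N+\sum_{j=1}^{m-w}\binom m{w+j}y^j$. Since $P$ has degree at least 2, the failure rate tends to 0 as $x\to0$, so the lifetime is not DFR.

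It is IFR if and only if $E(y)=bP(y)-(a+by)P'(y)\leq0$ for all $y>0$. As $E'(y)=-(a+by)P''(y)\leq0$, this is equivalent to $E(0)\leq0$. Finally,
$$
E(0)=bN-a\binom m{w+1}=N(m-w)\left(\frac1{w+1}\binom mw-N\right),
$$
which gives the stated threshold.
\end{proof}

\section{Non-comparability of coherent systems}

We now allow arbitrary structures and hazard rates, and show that they produce no longer chains. The next lemma is a form of Theorem~15 in Arab et al.~\cite{AHO}.

\begin{lemma}\label{lem:asym}
Let $h$ be convex and not linear on $[0,+\infty)$, with $h(0)=0$ and $h(x)/x\to b<+\infty$ as $x\to+\infty$. Then $h(x)-bx$ tends to a limit in $[-\infty,0)$.
\end{lemma}

\begin{proof}
The function $h(x)-bx$ is convex and $o(x)$, hence nonincreasing. It vanishes at 0 and is not identically zero.
\end{proof}

\begin{definition}
For an exponential system with lifetime $T$, put $\lambda(A)=\sum_{i\in A}\lambda_i$ and $\Lambda_T=\min_{A\in\cP}\lambda(A)$. A path set $A$ is \emph{dominant} if $\lambda(A)=\Lambda_T$, and $N_T$ is the number of dominant path sets.
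\end{definition}

The following statement extends Theorem~22 and Proposition~40 in \cite{AHO} to all structures, by the same reasoning.

\begin{proposition}\label{prop:crit}
Let $X$ and $Y$ be lifetimes of exponential systems. If $X\ltc Y$, then $N_X>N_Y$. Hence, if $N_X=N_Y$, the two lifetimes are equivalent or non-comparable.
\end{proposition}

\begin{proof}
Apply inclusion and exclusion to the minimal path sets. A union of two or more of them strictly contains a path set, so its total hazard rate exceeds $\Lambda_X$. Thus $\bF_X(x)=N_Xe^{-\Lambda_Xx}(1+O(e^{-\varepsilon x}))$ for some $\varepsilon>0$, and likewise for $Y$. Taking logarithms in $\bF_Y(h(x))=\bF_X(x)$, we find, with a possibly smaller $\varepsilon$,
\begin{equation}\label{eq:h}
h(x)=bx+c+O(e^{-\varepsilon x}),\qquad b=\frac{\Lambda_X}{\Lambda_Y},\quad c=\frac1{\Lambda_Y}\log\frac{N_Y}{N_X}.
\end{equation}
If $X\ltc Y$, Lemma~\ref{lem:asym} gives $c<0$.
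\end{proof}

\begin{theorem}\label{thm:main}
Let $n\geq2$. Among the lifetimes of exponential systems on $n$ components, with arbitrary structures and hazard rates, the longest chain has exactly $\Sp$ members. If the minimal path sets are required to have at most $w$ elements, where $1\leq w\leq n/2$, the longest chain has exactly $\binom nw$ members. Both values are attained with identically distributed components.
\end{theorem}

\begin{proof}
The hazard rates are positive, so no dominant path set contains another. By Theorem~\ref{thm:sperner}, $N_T$ is a positive integer not exceeding $\Sp$ in the first case and $\binom nw$ in the second. By Proposition~\ref{prop:crit}, its values along a chain are distinct. Theorem~\ref{thm:chain} provides chains of the required lengths.
\end{proof}

\begin{remark}
The criterion ``$N_X=N_Y$'' is thus optimal in two senses. First, it cannot be extended to any other pair of values: whenever $1\leq M<N\leq\Sp$, the systems $T_{\lfloor n/2\rfloor,N}$ and $T_{\lfloor n/2\rfloor,M}$ have $N$ and $M$ dominant path sets and are strictly ordered. Second, let $I$ be any function of the structure and the hazard rates such that systems with the same value of $I$ are equivalent or non-comparable. Then $I$ takes at least $\Sp$ values, which is exactly the number taken by $N_T$.
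\end{remark}

\section{Systems with a fixed structure}

The chain of Theorem~\ref{thm:chain} changes the structure at every step. For the parallel structure, the case $w=1$ of Theorem~\ref{thm:main} shows that varying the hazard rates yields chains with at most $n$ members. We now show that another fixed structure comes close to the general bound.

The idea is to perturb a majority system so that its tail depends on the arrangement of a few blocks of components only through one integer. Each block has $L$ components, with hazard rates $1,\ldots,L$ in some order. We first express the hazard rate in a given position as a linear combination of state probabilities.

Fix $L\geq2$. For $S\subset[L]$ and a permutation $\pi$ of $[L]$, put
$$
\sigma(S)=\frac{|S|(|S|+1)}2,\qquad P_S^\pi(p)=\prod_{i\in S}p^{\pi(i)}\prod_{i\in[L]\setminus S}\bigl(1-p^{\pi(i)}\bigr).
$$
If position $i$ of a block has hazard rate $\pi(i)$, then $P_S^\pi$ is the probability that $S$ is the set of working positions at time $x$. This polynomial is divisible by $p^{\sigma(S)}q^{L-|S|}$. Given an integer $d\geq0$, a \emph{type} is a triple $\tau=(S,e,j)$, where $S\subset[L]$ and $e,j$ are integers with
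$$
0\leq e\leq d,\qquad -\sigma(S)\leq j\leq L-|S|-1 .
$$
The bounds on $j$ ensure that
$$
G_\tau^\pi(p)=p^jq^{-1-j}\cdot p^eq^{d-e}\cdot P_S^\pi(p)
$$
is a polynomial. For functions of $p$, we write $\|g\|_k=\max_{0\leq i\leq k}\sup_{[0,1]}|g^{(i)}|$.

\begin{lemma}\label{lem:read}
For every $L\geq2$ there are positive integers $d$ and $K$, a polynomial $D$ with $\|D-1\|_2\leq\frac1{20}$, and integers $c_{i,\tau}$ such that
\begin{equation}\label{eq:read}
\sum_\tau c_{i,\tau}\,G_\tau^\pi=K\,\pi(i)\,D
\end{equation}
for every $i\in[L]$ and every permutation $\pi$ of $[L]$.
\end{lemma}

\begin{proof}
Write $y_l=p^{\pi(l)}$ and, for $a\in[L]$, let $\Delta_a=\prod_{b\in[L],\,b\neq a}(p^b-p^a)$. The product $\prod_{l\neq i}(y_l-p^a)$ equals $\Delta_a$ if $\pi(i)=a$, and is zero otherwise. Therefore
$$
\pi(i)=\sum_{a=1}^L\frac a{\Delta_a}\,\bigl(y_i+(1-y_i)\bigr)\prod_{l\neq i}\bigl((1-p^a)y_l-p^a(1-y_l)\bigr).
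$$
Expanding the products gives
\begin{equation}\label{eq:rational}
\pi(i)=\sum_{S\subset[L]}g_{i,S}\,\frac{P_S^\pi}{p^{\sigma(S)}q^{L-|S|}},
\end{equation}
where, with $k=|S\setminus\{i\}|$,
$$
g_{i,S}=\sum_{a=1}^L\frac{a\,p^{\sigma(S)}q^{L-|S|}(1-p^a)^k(-p^a)^{L-1-k}}{\Delta_a}.
$$
These rational functions do not depend on $\pi$. We check that no summand has a pole in $[0,1]$. The denominator $\Delta_a$ has no zero in $(0,1)$. At $p=1$ it vanishes to order $L-1$, and the numerator to order $L-|S|+k\geq L-1$. At $p=0$ it vanishes to order
$$
\sum_{b\neq a}\min(a,b)=\sum_{b=1}^{L-1}\min(a,b)\leq\frac{k(k+1)}2+a(L-1-k)\leq\sigma(S)+a(L-1-k),
$$
and the last expression is the order of the numerator.

The $g_{i,S}$ thus have a common denominator $C\in\mathbb Q[p]$ without zeros in $[0,1]$. Polynomials with rational coefficients are dense in the twice continuously differentiable functions on $[0,1]$. Approximating $1/C$, we find $\widetilde C\in\mathbb Q[p]$ such that $D=C\widetilde C$ satisfies $\|D-1\|_2\leq\frac1{20}$. Choose $K$ so that all the polynomials $KDg_{i,S}$ have integer coefficients, and choose $d\geq1$ at least as large as their degrees. Since $p^l=p^l(p+q)^{d-l}$, each of them is an integer combination of the $p^eq^{d-e}$, $0\leq e\leq d$. Also, by the binomial theorem,
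$$
\frac1{p^{\sigma(S)}q^{L-|S|}}=\sum_{j=-\sigma(S)}^{L-|S|-1}\binom{\sigma(S)+L-|S|-1}{\sigma(S)+j}p^jq^{-1-j}.
$$
Multiplying (\ref{eq:rational}) by $KD$ and inserting these two expansions gives (\ref{eq:read}).
\end{proof}

\begin{theorem}\label{thm:fixed}
For every $\delta>0$ there is an integer $L$ such that the following holds for all sufficiently large $n$. There are a structure on $n$ components and a vector of hazard rates $\lambda\in[L]^n$ such that the lifetimes of the exponential systems obtained by permuting the coordinates of $\lambda$ include a chain with at least $2^{(1-\delta)n}$ members.
\end{theorem}

\begin{proof}
Fix $L\geq2$ and the objects given by Lemma~\ref{lem:read}. Implied constants below depend only on these. Put $J=L(L+1)/2$, so that $-J\leq j\leq J-1$ for every type. Let $w$ be large and $m=2w-1$. Let $r$ be the largest integer such that
$$
L^{rL}\leq2^mm^{-2J-2},
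$$
and put $H=L^{rL}\max_{i,\tau}|c_{i,\tau}|$. Note that $r\leq m$.

\smallskip\noindent\emph{Step 1: the structure.}
The components consist of a core $[m]$, of $d$ auxiliary components, and of $r$ blocks, each a copy of $[L]$. Core and auxiliary components have hazard rate 1. Position $i$ of block $\ell$ has hazard rate $\pi_\ell(i)$, where $\pi_1,\ldots,\pi_r$ are permutations of $[L]$. The structure will not depend on these permutations.

For each block $\ell$ and each type $\tau=(S,e,j)$, introduce $2H$ \emph{markers}. Declare exactly
\begin{equation}\label{eq:on}
H+\sum_{i=1}^LL^{(\ell-1)L+i-1}c_{i,\tau}
\end{equation}
of them to be \emph{on}, and the others \emph{off}. The choice of $H$ makes (\ref{eq:on}) an integer in $[0,2H]$. Give each marker $\mu$ of type $(S,e,j)$ a set $A_\mu\subset[m]$ with $w+j$ elements, so that
\begin{equation}\label{eq:far}
|A_\mu\,\triangle\,A_{\mu'}|\geq2J\qquad\text{for all distinct markers }\mu,\mu'.
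\end{equation}
For large $w$ these sets can be chosen one at a time. Indeed, there are $O(rH)=O(2^mm^{-2J-1})$ markers, and each choice excludes at most $(m+1)^{2J}$ sets. So $O(2^m/m)$ sets are excluded in all, whereas $\binom m{w+j}$ is of order $2^m/\sqrt m$.

A \emph{state} $\Omega$ is a set of working components. Let $\Omega_\ell$ be the part of $\Omega$ that lies in the core, among the auxiliary components or in block $\ell$. For a marker $\mu$ with block $\ell$ and type $(S,e,j)$, let $Z_\mu$ consist of $A_\mu$, the first $e$ auxiliary components and the positions $S$ of block $\ell$. Let $\cU_\mu$ be the family of states with $\Omega_\ell\supsetneq Z_\mu$, and $\cD_\mu$ the family of states with $\Omega_\ell\subsetneq Z_\mu$. The states with $\Omega_\ell=Z_\mu$ are added to $\cU_\mu$ if $\mu$ is on, and to $\cD_\mu$ if $\mu$ is off. Finally, let $\cM$ be the family of states with at least $w$ core components, and define
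$$
\cP=\Bigl(\cM\cup\bigcup_\mu\cU_\mu\Bigr)\setminus\bigcup_\mu\cD_\mu .
$$
The families $\cM$ and $\cU_\mu$ are closed under supersets, and the $\cD_\mu$ under subsets. Also $\emptyset\neq A_\mu\neq[m]$ when $w>J$. Hence $\cP$ is a structure.

\smallskip\noindent\emph{Step 2: the tail function.}
The sizes of the sets $A_\mu$ differ by less than $2J$, so, by (\ref{eq:far}), none of them contains another. It follows that $\cU_\mu\cap\cD_{\mu'}=\emptyset$ for $\mu\neq\mu'$, and for $\mu=\mu'$ this holds by definition. Next, if a state belongs to $\cU_\mu\setminus\cM$ or to $\cD_\mu\cap\cM$, its core part differs from $A_\mu$ in fewer than $J$ elements. By (\ref{eq:far}), this happens for at most one marker. The indicator functions therefore satisfy
\begin{equation}\label{eq:add}
\mathbb I_{\cP}=\mathbb I_{\cM}+\sum_\mu\bigl(\mathbb I_{\cU_\mu\setminus\cM}-\mathbb I_{\cD_\mu\cap\cM}\bigr).
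\end{equation}

We take expectations in (\ref{eq:add}) for the state at time $x$. Consider a marker with block $\ell$ and type $\tau=(S,e,j)$. Its term involves $O(m^J)$ values of $\Omega_\ell$. Suppose that one such value has $w+j'$ core components, $e'$ auxiliary components and block part $S'$. Then $(S',e',j')$ is again a type, because
$$
\begin{array}{ll}
-\sigma(S')\leq-\sigma(S)\leq j\leq j'\leq-1&\text{in }\cU_\mu\setminus\cM,\\[2pt]
0\leq j'\leq j\leq L-|S|-1\leq L-|S'|-1&\text{in }\cD_\mu\cap\cM,
\end{array}
$$
and the probability of this value is $p^wq^wG^{\pi_\ell}_{(S',e',j')}$. An off marker thus contributes $p^wq^wE_\tau^{\pi_\ell}$, where $E_\tau^\pi$ is a polynomial with $\|E_\tau^\pi\|_3=O(m^J)$. By the symmetry of the core, this polynomial does not depend on $A_\mu$. An on marker contributes in addition the probability that $\Omega_\ell=Z_\mu$, which is $p^wq^wG_\tau^{\pi_\ell}$.

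Relabelling the positions of a block by their hazard rates shows that $E^\pi_{(S,e,j)}=E^{\rm id}_{(\pi(S),e,j)}$, and similarly for $G_\tau^\pi$. Hence the sums $E=\sum_\tau E_\tau^\pi$ and $G=\sum_\tau G_\tau^\pi$ do not depend on $\pi$. By (\ref{eq:on}) and (\ref{eq:read}), the tail function of the system is
\begin{equation}\label{eq:line}
\bF_\nu(x)=R_0(p)+p^wq^wW_\nu(p),\qquad W_\nu=rH(2E+G)+\nu KD .
\end{equation}
Here $R_0(p)$ is the tail of the $w$-out-of-$m$ system, and
$$
\nu=\sum_{\ell=1}^r\sum_{i=1}^LL^{(\ell-1)L+i-1}\pi_\ell(i)\in[0,2L^{rL}].
$$
By the uniqueness of expansions in base $L$, applied to the digits $\pi_\ell(i)-1$, the $(L!)^r$ choices of permutations give distinct values of $\nu$.

\smallskip\noindent\emph{Step 3: the ordering.}
Use (\ref{eq:line}) to define $\bF_\nu$ for all real $\nu\in[0,2L^{rL}]$. Uniformly in this range, $\|W_\nu\|_3=O(rHm^J)=O(2^m/m)$. We have $R_0'(p)=\kappa p^{w-1}q^{w-1}$, where $\kappa=w\binom mw$ is of order $2^m\sqrt m$. Therefore
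$$
f_\nu(x)=-\bF_\nu'(x)=\kappa p^wq^{w-1}\bigl(1+\varepsilon_\nu(p)\bigr),\qquad
\varepsilon_\nu=\frac{w(q-p)W_\nu+pqW_\nu'}\kappa,
$$
and $\|\varepsilon_\nu\|_2=O(m^{-1/2})$. For large $w$, the function $\gamma_\nu=D/(1+\varepsilon_\nu)-1$ thus satisfies $\|\gamma_\nu\|_2\leq\frac1{10}$ for every $\nu$ in the range.

Let $X$ and $Y$ be lifetimes corresponding to values $\nu_1>\nu_0$. Put $\nu=t\nu_1+(1-t)\nu_0$ and $\gamma=\gamma_\nu$. Since (\ref{eq:line}) is affine in $\nu$, the function in Lemma~\ref{lem:flow} is
$$
V_t(x)=\frac{(\nu_1-\nu_0)K}\kappa\,v(p),\qquad v(p)=q\bigl(1+\gamma(p)\bigr).
$$
The second derivative of $v(e^{-x})$ with respect to $x$ is
$$
p(v'+pv'')=p\bigl(-1-\gamma+(q-2p)\gamma'+pq\gamma''\bigr)\leq p\bigl(-1+4\|\gamma\|_2\bigr)<0 .
$$
So $X\ltc Y$, and the $(L!)^r$ lifetimes form a chain.

\smallskip\noindent\emph{Step 4: the length.}
The system has $n_w=m+d+rL$ components, and $rL\log_2L=m-O(\log m)$. Hence $n_{w+1}/n_w\to1$ and
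$$
\lim_{w\to+\infty}\frac{\log_2(L!)^r}{n_w}=\frac{\log L!}{L\log(2L)} .
$$
The right-hand side tends to 1 as $L\to+\infty$. Choose $L$ so that it exceeds $1-\delta$. Given a large $n$, take the largest $w$ with $n_w\leq n$ and add $n-n_w$ irrelevant components with hazard rate~1.
\end{proof}

\begin{remark}
Every component that is moved in this construction is relevant, so the same chain is obtained by permuting the components of a coherent system in the strict sense. Indeed, for position $i$ of a block, take a marker $\mu$ of that block with type $(S,0,-2)$, where $i\in S$ and $|S|=2$. Add one core component to $Z_\mu$. By (\ref{eq:far}) and (\ref{eq:add}), the resulting state is a path set, and it ceases to be one when position $i$ fails.
\end{remark}

In Theorem~\ref{thm:fixed}, the range $L$ of the hazard rates grows as $\delta$ decreases. We show next that this cannot be avoided. The proof uses an elementary bound in the spirit of Sudakov's minoration. Below, $\xi$ is uniformly distributed on $\{-1,1\}^n$.

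\begin{lemma}\label{lem:width}
For a finite nonempty set $\Gamma\subset\mathbb Z^n$, let $\omega(\Gamma)=\mathbb E\max_{\lambda\in\Gamma}\langle\lambda,\xi\rangle$. Then $|\Gamma|\leq(3/2)^n\,5^{\omega(\Gamma)}$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $\Gamma_a\subset\mathbb Z^{n-1}$ be the section of $\Gamma$ with last coordinate $a$. Taking maxima over the nonempty sections, put $u=\max_a(\omega(\Gamma_a)+a)$, $v=\max_a(\omega(\Gamma_a)-a)$ and $s=(u-v)/2$. Conditioning on $\xi_n$ gives $\omega(\Gamma)\geq(u+v)/2$. Hence
$$
\omega(\Gamma_a)\leq\min(u-a,v+a)\leq\omega(\Gamma)-|a-s| .
$$
If $\theta$ is the fractional part of $s$, then $\sum_{a\in\mathbb Z}5^{-|a-s|}=\frac54(5^{-\theta}+5^{\theta-1})\leq\frac32$. Summing the inductive bounds for the $|\Gamma_a|$ completes the proof.
\end{proof}

\begin{proposition}
Fix a structure on $n$ components and an integer $L\geq1$, and put $\eta=1/(800L^2)$. A chain of lifetimes of exponential systems with this structure and with hazard rates in $[L]$ has at most $2^{(1-\eta)n}+1.8^n$ members.
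\end{proposition}

\begin{proof}
Let $\Gamma$ be the set of vectors $\lambda\in[L]^n$ for which there are at least $2^{(1-\eta)n}$ dominant path sets. By Proposition~\ref{prop:crit}, it is enough to show that $|\Gamma|\leq1.8^n$, and we may assume that $\Gamma\neq\emptyset$.

Suppose that a function of $\xi$ changes by at most $2L$ when one coordinate is changed. By the bounded differences inequality (McDiarmid~\cite{McD}), the probability that it deviates from its mean by at least $s$, in a given direction, is at most $\exp(-s^2/(2nL^2))$. For $s=n/20$ this is $e^{-\eta n}<2^{-\eta n}$.

Identify $A\subset[n]$ with the vector $\xi$ that equals $-1$ on $A$ and $1$ elsewhere. The dominant path sets are then the maximizers of $\langle\lambda,\xi\rangle$ over $\cP$. For $\lambda\in\Gamma$ they have probability at least $2^{-\eta n}$, so the maximum is less than $n/20$. Thus $\Phi(\xi)=\max_{\lambda\in\Gamma}\langle\lambda,\xi\rangle$ is less than $n/20$ on $\cP$, and $\cP$ has probability at least $2^{-\eta n}$. Applying the inequality to $\Phi$ gives $\omega(\Gamma)=\mathbb E\Phi<n/10$. By Lemma~\ref{lem:width}, $|\Gamma|\leq(\frac32\cdot5^{1/10})^n\leq1.8^n$.
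\end{proof}

\section{Applications}

Theorem~\ref{thm:main} limits criteria based on the equality of an invariant. One could hope instead for tests of some other form that together detect every non-comparable pair. Two-level systems give an obstruction to this as well, when structures are described by monotone circuits, that is, by AND and OR gates whose inputs may be shared.

Computing reliabilities has been known to be hard since Valiant~\cite{Va}, and the next result shows that the qualitative question is also hard. Recall from Gill~\cite{Gi} that the class PP contains NP and is closed under complement. Deciding whether a Boolean formula is satisfied by more than half of its assignments is complete for this class.

\begin{proposition}
The following problem is {\rm PP}-hard under polynomial-time many-one reductions: given a monotone circuit describing a system with independent standard exponential components, decide whether its lifetime is non-comparable with an exponential variable. Hence, unless ${\rm NP}={\rm PP}$, non-comparability does not always have a certificate that can be checked in time polynomial in the size of the circuit.
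\end{proposition}

\begin{proof}
Let $\Psi$ be a formula in $k\geq2$ variables, with $s$ satisfying assignments. Put $w=k+1$ and $m=2w$, and view subsets of $[m]$ as binary words. A Dyck word is a word with $w$ ones in which no prefix has more zeros than ones. There are $\frac1{w+1}\binom{2w}w$ such words. For $z\in\{0,1\}^k$, let $\hat z$ be obtained by replacing each 1 by 10 and each 0 by 01. Then $1\hat z0$ is a Dyck word, while $0\hat z1$ has $w$ ones and is not a Dyck word.

Form $\cA$ from the Dyck words by removing the words $1\hat z0$ with $z\leq2^{k-1}$ as a binary integer, and adding the words $0\hat z1$ such that $z$ satisfies $\Psi$. The word $1^w0^w$ remains, so $\cA\neq\emptyset$, and
$$
|\cA|=\frac1{w+1}\binom{2w}w-2^{k-1}-1+s .
$$
By Proposition~\ref{prop:ifr}, the two-level system determined by $\cA$ is comparable with an exponential variable if and only if $s>2^{k-1}$.

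It remains to build a monotone circuit for this system in polynomial time. We use the standard device of Berkowitz for slice functions (see Wegener~\cite{We}). Threshold functions have monotone circuits of polynomial size. Take a circuit of polynomial size for membership in $\cA$, with negations only at the inputs. Replace ``component $i$ has failed'' by ``at least $w$ of the other components work''. The resulting monotone circuit is correct on sets of size $w$. The system works if more than $w$ components work, or if at least $w$ work and this circuit accepts. As PP is closed under complement, the result follows.
\end{proof}

We close with three other models considered in \cite{AHO}. For Weibull components, Theorem~\ref{thm:main} has a complete counterpart. The case $\alpha>1$ uses the argument of Proposition~16 in \cite{AHO}.

\begin{proposition}
Fix $\alpha>0$ and $n\geq2$. Consider all systems on $n$ independent Weibull components with shape parameter $\alpha$, with arbitrary structures and scale parameters. The longest chain of their lifetimes has $\Sp$ members if $\alpha\leq1$, and one member if $\alpha>1$.
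\end{proposition}

\begin{proof}
These lifetimes are the variables $T^{1/\alpha}$, where $T$ is the lifetime of an exponential system. If $h=F_Y^{-1}\circ F_X$, the corresponding function for $X^{1/\alpha}$ and $Y^{1/\alpha}$ is $h_\alpha(x)=h(x^\alpha)^{1/\alpha}$, which is linear exactly when $h$ is. By (\ref{eq:h}), the difference $h_\alpha(x)-b^{1/\alpha}x$ tends to 0 if $c=0$, and is asymptotic to $\frac c\alpha b^{1/\alpha-1}x^{1-\alpha}$ otherwise.

If $\alpha>1$, the difference always tends to 0, and Lemma~\ref{lem:asym} excludes $X^{1/\alpha}\ltc Y^{1/\alpha}$. If $\alpha\leq1$, the same lemma shows that this relation forces $c<0$, that is, $N_X>N_Y$, and the upper bound follows as in Theorem~\ref{thm:main}. For the lower bound, put $s=x^\alpha$. Then $h_\alpha'(x)=(h(s)/s)^{1/\alpha-1}h'(s)$, which is nondecreasing when $h$ is convex and $\alpha\leq1$. So the chain of Theorem~\ref{thm:chain} remains a chain.
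\end{proof}

In the other two models, no finite bound holds in general.

\begin{example}
Let $X_s$ be the lifetime of a series system of two independent Gamma components with shape parameter 2 and rates $\theta$ and $1-\theta$, where $s=\theta(1-\theta)\in(0,\frac14]$. Its tail function is $e^{-x}(1+x+sx^2)$ and its density is $e^{-x}x(1-2s+sx)$. For $s_1>s_0$ and $s=ts_1+(1-t)s_0$, the function in Lemma~\ref{lem:flow} is
$$
V_t(x)=\frac{(s_1-s_0)\,x}{1-2s+sx},
$$
which is strictly concave. So $X_{s_1}\ltc X_{s_0}$, and two components already give an uncountable chain.
\end{example}

\begin{example}
Let $X_1,\ldots,X_4$ be standard exponential variables with the Farlie--Gumbel--Morgenstern (F-G-M) distribution function
$$
\prod_{i=1}^4(1-e^{-x_i})\cdot\bigl(1-ce^{-x_1-x_2}+ce^{-x_1-x_3}\bigr),\qquad|c|\leq\tfrac12,
$$
and let $T_c=\min(\max(X_1,X_2),\max(X_3,X_4))$. By inclusion and exclusion, the tail function of $T_c$ is
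$$
1-q^2(1-cp^2)-q^2+q^4=(4+c)p^2q^2+4p^3q+p^4 .
$$
This is (\ref{eq:tail}) with $m=4$, $w=2$ and $N=4+c\in[3,6]$. By Proposition~\ref{prop:two}, $T_{c'}\ltc T_c$ whenever $c'>c$. Arbitrarily weak dependence therefore produces an uncountable chain in the series arrangement of two parallel blocks. In particular, the independence assumed in Proposition~40 of \cite{AHO} cannot be relaxed to the F-G-M dependence that Proposition~41 there allows for parallel systems.
\end{example}

\end{document}
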